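\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\WCD}{\mathrm{WCD}}

\title{Fairness Auditing: A Pigeonhole Proof of the\\ Lower Bounds on Company Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fairness audit ties a company to its model only on the samples that were
inspected. Verma, Manisha and Gujar gave lower bounds on the demographic parity
violation that the company can add afterwards, one for a budgeted auditor and
one for a budgeted $\alpha$-tolerant auditor. Each is derived by solving the
auditor's optimization problem. We obtain both from a single stronger
inequality, whose proof compares two explicit classifiers by the pigeonhole
principle and involves no optimization. We also replace the unstated
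feasibility conditions of the second bound by one explicit condition, weaker
than what the original argument needs, and determine in what sense the bounds
are tight for groups of equal size.
\end{abstract}

\section{Introduction}

Classifiers that decide who is hired or given credit are often audited for
fairness before they are used. An auditor can inspect only so many predictions,
and the company remains free to alter all the others
\cite{yan,godinot}. Verma, Manisha and Gujar \cite{vmg} measured this freedom
by a min-max game and bounded its value from below in two regimes. For a
budgeted auditor, their proof finds the best allocation of the budget in eight
cases. For an $\alpha$-tolerant auditor, it uses three further lemmas: an
exchange argument followed by two constrained optimizations. This suggests a
question:
\begin{quote}
\emph{Can these bounds be proved without finding the auditor's best strategy?}
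\end{quote}

They can. The demographic parity violation is an absolute value, so the company
may either amplify the existing bias or reverse it. Each audited sample
obstructs exactly one of these two moves, and so one move meets little
resistance. Theorem~\ref{thm:one} turns this into a bound that strengthens
\cite[Theorem~1]{vmg}. Rearranging it gives the bound of
\cite[Theorem~2]{vmg}, which is our Theorem~\ref{thm:two}.

Two points in the original statements need care. First,
\cite[Theorem~2]{vmg} assumes feasibility conditions that are never listed,
and its inequality is false without some condition. We state one, and check in
Appendix~\ref{app:conditions} that it holds whenever the original argument
applies. Second, the tightness claim of \cite[Theorem~1]{vmg} is correct for a
company that only amplifies the bias, which is the company analyzed there, but
not for the game as it is defined. Proposition~\ref{prop:equal} gives the exact
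value under both readings.

\medskip
\noindent\textbf{Related Work.}
The model in which a company may switch to any classifier consistent with the
audit is due to Yan and Zhang \cite{yan}. The game and the two target bounds
are from \cite{vmg}. So is the amplifying move, together with the count of
unaudited samples that we use for it, which appears there as an informal
interpretation.

The closest argument to ours is that of Godinot et al.\
\cite[Theorem~1]{godinot}. They use the same two classifiers to show that the
signed parity gap of consistent models has diameter $2-r_0-r_1$, where $r_i$ is
the audited fraction of group $i$. For groups of equal size, halving this
diameter already gives Theorem~\ref{thm:one}. For unequal groups halving loses
too much, since auditing a tiny group in full brings the estimate down to
$1/2$. What we add is the unequal split of the budget between the two moves,
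and the observation that it yields both theorems of \cite{vmg}. Our proofs do
not rely on any result of these papers.

Other work limits manipulation by changing the protocol, through prior
knowledge \cite{bourree} or oblivious audits \cite{oblivious}. We keep the
protocol of \cite{vmg}.

\section{Preliminaries}

We follow the notation of \cite{vmg}, and write $z_+=\max\{z,0\}$.

\subsection{Classification Setup}

The dataset $D$ has $n$ samples, each with features $x$ and a sensitive
attribute $a\in\{0,1\}$. Group $i$ consists of the $s_i\ge1$ samples with
$a=i$. The larger and smaller group sizes are $s_{\max}$ and $s_{\min}$, so
that $s_{\max}+s_{\min}=n$.

\smallskip
\noindent\textbf{Demographic Parity.}
For a binary classifier $h$ and a set $S\subseteq D$ that meets both groups,
the signed gap and the demographic parity violation are
\[
\mu(S,h)=\Pr\nolimits_S[h(x)=1\mid a=0]-\Pr\nolimits_S[h(x)=1\mid a=1],
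\qquad \Delta(S,h)=|\mu(S,h)|,
\]
where $\Pr_S$ is uniform on $S$. We omit $S$ when $S=D$.

\subsection{Auditing Setup}

The company submits a classifier $h^\star$, and the auditor records its
predictions on a set $S\subseteq D$. A classifier is \emph{consistent} if it
agrees with $h^\star$ on $S$. As in \cite{vmg}, the company's capacity is
unrestricted: it can realize any predictions on $D\setminus S$.

\paragraph{Group-wise notation.}
Let $X_{ij}$ be the set of samples of group $i$ on which $h^\star$ predicts
$j$, and let $x_{ij}=|X_{ij}|$. The groups are named so that
$\mu(h^\star)\ge0$. Put
\[
M=X_{00}\cup X_{11},\qquad N=|M|=x_{00}+x_{11}.
\]

\section{Formulation of the Worst Case}

Against an audit set $S$, the company's best gain is
\[
G(S)=\max_{h\text{ consistent}}\ \Delta(h)-\Delta(h^\star).
\]
Fix an integer $B\ge0$ and a tolerance $\alpha\ge0$. There are two kinds of
auditor.
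\begin{itemize}
\item \textbf{Budgeted Audit.} Any $S$ with $|S|\le B$ is allowed. The infimum
of $G(S)$ over these sets is the worst-case deviation $\WCD_B(h^\star)$.
\item \textbf{Budgeted $\alpha$-Tolerant Audit.} The set must also meet both
groups and satisfy $|\Delta(S,h^\star)-\Delta(h^\star)|\le\alpha$. The infimum
is now written $\WCD_{B,\alpha}(h^\star)$.
\end{itemize}
The second auditor has fewer choices, so
$\WCD_{B,\alpha}(h^\star)\ge\WCD_B(h^\star)$.

\section{Bounding Manipulation under a Finite Budget}

This section states and explains the results. Their full proofs are in
Appendix~\ref{app:proofs}.

\subsection{Budgeted Audits}

\noindent\textbf{Manipulation Strategy.}
Given $S$, let $h^+$ and $h^-$ be the consistent classifiers with
\[
h^+(x)=1-a,\qquad h^-(x)=a\qquad\text{on }D\setminus S .
\]
The first amplifies the advantage of group $0$, and the second favors group
$1$.

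\begin{theorem}[\textbf{Budgeted Audit}]\label{thm:one}
For every $h^\star$ and every $S\subseteq D$ with $|S|\le B$,
\[
G(S)\ \ge\ \Bigl(\frac{N}{s_{\max}}-\frac{B}{n}\Bigr)_+
\ \ge\ \Bigl(\frac{N-B}{s_{\max}}\Bigr)_+ .
\]
\end{theorem}

\paragraph{Interpretation.}
The last expression is the bound of \cite[Theorem~1]{vmg}. The middle one
improves the cost of an audited sample from $1/s_{\max}$ to $1/n$.

\paragraph{Proof sketch.}
Both moves start from a guaranteed gain of $N/s_{\max}$. An audited sample in
$M$ lowers the guarantee for $h^+$ by $1/s_{\max}$, and one outside $M$ lowers
the guarantee for $h^-$ by $1/s_{\min}$. With $B$ samples, the auditor cannot
lower both by more than $B/n$.

\subsection{Budgeted $\alpha$-Tolerant Audits}

\begin{theorem}[\textbf{Budgeted $\alpha$-Tolerant Audit}]\label{thm:two}
Let $t=\Delta(h^\star)+\alpha\ne1$, and suppose that
\begin{equation}\label{eq:F}
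B\ \ge\ \frac{n\,x_{10}(s_1-s_0t)}{s_{\min}^2\,(1-t)} .
\end{equation}
Then
\begin{equation}\label{eq:two}
\WCD_{B,\alpha}(h^\star)\ \ge\
\frac{N-B}{s_{\max}}+\frac{x_{10}(s_1-s_0t)}{s_0s_1(1-t)} .
\end{equation}
\end{theorem}

\paragraph{Interpretation.}
Inequality \eqref{eq:two} is the bound of \cite[Theorem~2]{vmg}, and
\eqref{eq:F} is our feasibility condition on $B$, $t$ and $x_{10}$. For groups
of equal size it reads $B\ge2x_{10}$.

\paragraph{Proof sketch.}
Under \eqref{eq:F}, the improvement from $B/s_{\max}$ to $B/n$ in
Theorem~\ref{thm:one} already covers the second term of \eqref{eq:two}.

\subsection{Tightness: Groups of Equal Size}

\begin{proposition}[\textbf{Exact Values}]\label{prop:equal}
Let $s_0=s_1=s$.
\begin{enumerate}
\item[(i)] If the company's gain is measured by $\mu(h)-\mu(h^\star)$, the
value of the budgeted game is $(N-B)_+/s$.
\item[(ii)] $\WCD_B(h^\star)=(N-\lfloor B/2\rfloor)_+/s$.
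\item[(iii)] If $2\le B\le2N$ and $\alpha\ge\Delta(h^\star)$, then
$\WCD_{B,\alpha}(h^\star)=(N-\lfloor B/2\rfloor)/s$.
\end{enumerate}
\end{proposition}

\paragraph{Interpretation.}
Part (i) is the tightness established in the proof of \cite[Theorem~1]{vmg},
where only predictions in $M$ are changed. By (ii), that bound is strictly
below $\WCD_B(h^\star)$ whenever $1\le B<2N$.

In the setting of (iii), the left side of \eqref{eq:two} minus the right side
equals $(\lceil B/2\rceil-x_{10})/s$. So \eqref{eq:two} is an equality at
$B=2x_{10}-1$ and $B=2x_{10}$, is strict for larger $B$, and is false for
smaller $B$. In this setting Theorem~\ref{thm:two} is therefore attained, and
condition \eqref{eq:F} is necessary up to one sample.

\section{Discussion and Conclusion}

Both lower bounds follow from the fact that one budget has to guard against two
opposite manipulations. The tolerance constraint is never used, so under
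\eqref{eq:F} the bound \eqref{eq:two} holds against every budgeted auditor. Its
second term should therefore not be read as a price paid for tolerance. Indeed,
in the setting of Proposition~\ref{prop:equal}(iii), tolerance costs the
auditor nothing. We have not determined $\WCD_{B,\alpha}(h^\star)$ exactly for
unequal groups or for $\alpha<\Delta(h^\star)$.

\appendix

\section{Proofs}\label{app:proofs}

For an audit set $S$, write $k=|S\cap M|$ and $\ell=|S\setminus M|$.

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
Give each sample of group $i$ the weight $1/s_i$, and let $w(A)$ be the total
weight of a set $A$. By the definition of $\mu$, every classifier $h$ satisfies
\begin{equation}\label{eq:mu}
\mu(h)=1-w\{h(x)=a\},\qquad -\mu(h)=1-w\{h(x)\ne a\}.
\end{equation}
Now $\{h^\star(x)=a\}=M$, so $\Delta(h^\star)=1-w(M)$. Also
$\{h^+(x)=a\}=S\cap M$ and $\{h^-(x)\ne a\}=S\setminus M$. Hence
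\begin{align*}
\Delta(h^+)-\Delta(h^\star)&\ \ge\ w(M\setminus S)
 \ \ge\ \frac{N}{s_{\max}}-\frac{k}{s_{\max}},\\
\Delta(h^-)-\Delta(h^\star)&\ \ge\ w(M)-w(S\setminus M)
 \ \ge\ \frac{N}{s_{\max}}-\frac{\ell}{s_{\min}} .
\end{align*}
Since $k+\ell\le B$ and $s_{\max}+s_{\min}=n$, one of $k/s_{\max}$ and
$\ell/s_{\min}$ is at most $B/n$. Finally, $G(S)\ge0$ because $h^\star$ is
consistent, and $B/n\le B/s_{\max}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
By Theorem~\ref{thm:one}, the identity $s_{\max}s_{\min}=s_0s_1$, and
\eqref{eq:F},
\[
\WCD_{B,\alpha}(h^\star)-\frac{N-B}{s_{\max}}
\ \ge\ \frac{B}{s_{\max}}-\frac Bn
\ =\ \frac{B\,s_{\min}^2}{n\,s_0s_1}
\ \ge\ \frac{x_{10}(s_1-s_0t)}{s_0s_1(1-t)} .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:equal}}

\begin{proof}
Every weight is now $1/s$. A consistent $h$ has $h(x)=a$ on $S\cap M$ and
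$h(x)\ne a$ on $S\setminus M$. By \eqref{eq:mu}, $\mu(h)\le1-k/s$ and
$-\mu(h)\le1-\ell/s$, with equality for $h^+$ and $h^-$ respectively. So the
best signed gain is $(N-k)/s$. The largest possible $k$ is $\min\{N,B\}$, which
proves (i).

Likewise $G(S)=(N-\min\{k,\ell\})/s$, and
$\min\{k,\ell\}\le r:=\min\{N,\lfloor B/2\rfloor\}$. To attain $r$, choose $r$
samples of $M$, and pair each with its own sample from the other group that has
the same prediction. This is possible because $\mu(h^\star)\ge0$ gives
$x_{01}\ge x_{11}$ and $x_{10}\ge x_{00}$. The resulting set $S$ has
$k=\ell=r$, which proves (ii). Under the hypotheses of (iii) we have $r\ge1$,
and the pairing gives $\Delta(S,h^\star)=0$, so $S$ is $\alpha$-tolerant.
\end{proof}

\section{Comparison with the Original Feasibility Conditions}
\label{app:conditions}

Nothing in this appendix is used above. Its purpose is to show that
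\eqref{eq:F} excludes no case covered by the argument for
\cite[Theorem~2]{vmg}. Condition \eqref{eq:F} is automatic when $x_{10}=0$, so
let $x_{10}>0$. Write $T$ for the last term of \eqref{eq:two}, and note that
$\mu(h^\star)\ge0$ means $x_{00}/s_0\le x_{10}/s_1$.

Lemmas 2 and 3 of \cite{vmg} arrive at an audit with $m=x_{10}/(1-t)$ samples
from group $1$, including all of $X_{10}$, and $B-m$ samples from $X_{00}$.
This presupposes $t<1$ and $B\ge m\ge x_{10}$. The argument needs three more
things.

\begin{enumerate}
\item[(a)] Lemma 2 there varies the numbers $n_0$ and $n_1$ of audited samples
in $X_{01}$ and $X_{10}$ along the line $n_0=(B-m)(1-t-n_1/m)$. The auditor's
objective $(B-m-n_0)/s_0+(m-n_1)/s_1$ has slope $(B-m)/(ms_0)-1/s_1$ in $n_1$.
Placing its maximum at the upper endpoint $n_1=x_{10}$ requires
$(B-m)/s_0\ge m/s_1$, that is, $B\ge nm/s_1$.

\item[(b)] The last step bounds the resulting gain,
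$(x_{00}-B)/s_0+x_{11}/s_1+T$, from below by $(N-B)/s_{\max}+T$. If $s_0<s_1$,
the first minus the second is $(x_{00}-B)(1/s_0-1/s_1)$. This is negative,
since $x_{00}<x_{10}\le B$. So the step requires $s_0\ge s_1$.

\item[(c)] The audit must exist, which requires $B-m\le x_{00}$.
\end{enumerate}

Conditions (a) and (b) already imply \eqref{eq:F}. Indeed, (b) gives
$s_{\min}=s_1$ and $s_1-s_0t\le s_1(1-t)$, so the right side of \eqref{eq:F} is
at most $nx_{10}/s_1\le nm/s_1\le B$.

Adding (c) gives
\[
\frac{x_{00}}{s_0}\ \ge\ \frac{B-m}{s_0}\ \ge\ \frac{m}{s_1}
\ \ge\ \frac{x_{10}}{s_1}\ \ge\ \frac{x_{00}}{s_0},
\]
which forces $t=0$. Theorem~\ref{thm:two} has no such restriction. If moreover
$s_0=s_1$, then $\alpha=\Delta(h^\star)=0$ and $2\le B=2x_{10}=2x_{00}\le2N$,
so Proposition~\ref{prop:equal}(iii) gives equality in \eqref{eq:two}. Thus the
tightness claim of \cite[Theorem~2]{vmg} is also recovered under (a)--(c).

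It would not be enough to assume only that the audit above exists. Take
$x_{00}=x_{10}=4$, $x_{01}=x_{11}=6$, $\alpha=1/5$ and $B=6$. Then $t=1/5$ and
$m=5$, and that audit exists and is $\alpha$-tolerant. The right side of
\eqref{eq:two} is $8/10$, whereas $\WCD_{B,\alpha}(h^\star)=7/10$ by
Proposition~\ref{prop:equal}(iii).

\end{document}
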